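\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbF}{\mathbb{F}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\SNR}{\mathrm{SNR}}
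\newcommand{\err}{\mathrm{err}}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A Short Proof of the Error Exponents of Approximate Sufficient Statistics for Gaussian Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
One of $M$ i.i.d.\ Gaussian signals of length $T\ge M$ is sent through white Gaussian noise. The receiver knows the signals but keeps only $N\le M$ correlations, whose filters are obtained from the biorthogonal signals through a fixed sensing matrix. For $T$ and $N$ proportional to $M$ and group Hadamard sensing matrices, Pan, Li, Tan, and Eldar found the error exponents of the maximum likelihood (ML) detector and of a linear detector. We derive both from one elementary projection argument, without Wishart matrices, Gallager's bound, or a quoted coherence estimate. The argument also shows that their ML exponent is optimal over all sensing matrices that do not depend on the signals, at every compression rate in $(0,1]$. This converse was left open. The ML result needs the detector to use the realized Gram matrix of the signals, as it does in the original proof. We show that the result is false for the likelihood averaged over the signals, which appears in the original definition. We also correct the exponent stated there for the matched filter.
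\end{abstract}

\begin{IEEEkeywords}
Error exponent, approximate sufficient statistic, orthogonal projection, group Hadamard matrices.
\end{IEEEkeywords}

\section{Introduction}
Suppose that a receiver must decide which of $M$ known signals is present in $T$ noisy samples. It loses nothing by keeping only the $M$ correlations of the samples with the signals. If it can afford just $N<M$ correlators, it must work with an \emph{approximate sufficient statistic}, and it will err more often. How much of the error exponent survives?

Pan, Li, Tan, and Eldar~\cite{pan} studied this question for i.i.d.\ Gaussian signals with $T/M\to\beta\ge1$ and $N/M\to\alpha$, where $1/\alpha$ is an integer. With correlators built from a group Hadamard matrix, they obtained the exponent
\[
\frac{\beta-1+\alpha}{2}\log\Big(1+\frac{\alpha\,\SNR}{2}\Big)
\]
for maximum likelihood (ML) detection given the signals. For a cheaper linear detector they obtained the same expression with $\beta-1$ in place of $\beta-1+\alpha$.

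Both formulas come from counting dimensions. The correlators annihilate an $(M-N)$-dimensional space of combinations of the signals. That space is independent of the remaining part of the signals, so a test between two hypotheses has $T-M+N$ Gaussian dimensions to work with. The linear detector uses only one linear combination of the correlators to compare two hypotheses, so it has $T-M+1$.

\subsection{Related Works}
The receiver was introduced for multiuser detection by Xie, Eldar, and Goldsmith~\cite{xie}. The only earlier proof of the two exponents that we know is that of~\cite{pan}. It whitens the correlator outputs, applies Gallager's bound, and quotes the Wishart law of the inverse noise covariance from~\cite[Prop.~8.9]{eaton}. It then passes through restricted isometry constants to a coherence theorem of Thill and Hassibi~\cite{thill}. Tightness rests on a quoted lower bound for the $Q$-function, and the linear detector needs a separate calculation with Gamma functions. From that proof we keep the reduction to pairs of hypotheses by the union bound.

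Our tools are classical. Projecting a Gaussian vector away from an independent subspace is the idea behind the Wishart result just mentioned. It also explains why nulling an interferer costs one order of diversity, a fact due to Winters, Salz, and Gitlin~\cite{winters}. For deterministic signals, Davenport \emph{et al.}~\cite{davenport} analyzed compressive classification through the projection onto the row space of the measurement matrix. Our coherence estimate is the standard mean-square argument over cosets, which also appears in~\cite[Lemma~2 and Thm.~2]{thill} ahead of the sharper bound quoted in~\cite{pan}. For general sensing matrices we use a random projection in the manner of Johnson and Lindenstrauss~\cite{jl}, and the averaging behind Rankin's simplex bound~\cite{rankin}.

\subsection{Summary of Main Contributions}
All results concern the Gaussian model of Section~\ref{sec:model}, in which $T\ge M$ and the sensing matrix does not depend on the signals.
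\begin{itemize}
\item First, we give a short, self-contained proof of the main results of~\cite{pan}, its Theorems~2 and~3, for a receiver that knows the signals. One formula for the pairwise error probability serves both detectors, and one Gaussian identity bounds it from both sides.
\item Second, we prove the general converse asked for in~\cite[Sec.~VI]{pan}. This determines the optimal exponent for every $0<\alpha\le1$.
\item Finally, we show that the ML exponent is unattainable by detectors that see only the correlator outputs, and we correct the matched filter exponent in~\cite[Thm.~1]{pan}.
\end{itemize}

\subsection{Paper Outline}
Section~\ref{sec:model} describes the model and Section~\ref{sec:main} states the theorems. Section~\ref{sec:disc} compares them with the statements in~\cite{pan}. Section~\ref{sec:proof} contains their complete proofs, and Section~\ref{sec:conc} concludes. The appendices prove the two corrections and are not used elsewhere.

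\section{Approximate Sufficient Statistics}\label{sec:model}
Let $T\ge M\ge2$, and let the signal matrix $\bS=[\bs_1,\ldots,\bs_M]\in\bbR^{T\times M}$ have i.i.d.\ $\calN(0,\calE^2)$ entries. The $M$ hypotheses are equally likely. Under hypothesis $k$,
\[
\by=\bs_k+\bz,
\]
where $\bz\sim\calN(\mathbf 0,\sigma^2\bI_T)$ is independent of $\bS$. The ratio $\SNR=\calE^2/\sigma^2\in(0,\infty)$ is fixed. The Gram matrix $\bG=\bS^\top\bS$ is almost surely invertible.

\subsection{Statistics and Sensing Matrices}
A \emph{sensing matrix} is a deterministic matrix $\bA=[\ba_1,\ldots,\ba_M]\in\bbR^{N\times M}$ with $N\le M$. It combines the biorthogonal signals, which are the columns of $\bS\bG^{-1}$, into $N$ filters, the columns of $\bH=\bS\bG^{-1}\bA^\top$. Note that
\begin{equation}\label{eq:HS}
\bH^\top\bS=\bA.
\end{equation}
The \emph{approximate sufficient statistic} is
\[
\bu=\bH^\top\by=\bA\bG^{-1}\bS^\top\by .
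\]
Given $\bS$ and $k$, it has the law $\calN(\ba_k,\sigma^2\bA\bG^{-1}\bA^\top)$.

The sensing matrices used in~\cite{pan} come from~\cite{thill}. Let $M$ be a power of two and let $\Gamma$ be a subgroup of $\bbF_M^\times$ of order $N$. Put $\psi(t)=(-1)^{\mathrm{Tr}(t)}$, where $\mathrm{Tr}\colon\bbF_M\to\bbF_2$ is the field trace, so that $\psi$ is a nontrivial additive character. The \emph{column-normalized group Hadamard matrix} is
\begin{equation}\label{eq:had}
\bA=N^{-1/2}\,[\psi(ht)]_{h\in\Gamma,\;t\in\bbF_M}.
\end{equation}
Its columns are unit vectors. When using it, we label the hypotheses by the elements of $\bbF_M$.

\subsection{Detectors}
A \emph{detector} chooses a hypothesis as a function of $\bu$ and of the signals $\bS$ from which the filters were built. We write $P(\err\mid k)$ for its error probability under hypothesis $k$, taken over both $\bS$ and $\bz$, and $P(\err)$ for the mean over $k$. The ML detector and the modified Reduced Dimensionality Detector (modified RDD) of~\cite{pan} are
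\[
\phi_{\mathrm{ML}}=\argmax_k\,p(\bu\mid\bS,k)
\qquad\text{and}\qquad
\phi_{\mathrm{mRDD}}=\argmax_k\,\ba_k^\top\bu .
\]
The first depends on $\bS$ only through $\bG$. It is the detector analyzed in the proof of~\cite[Thm.~2]{pan}, which applies the nearest neighbor rule after whitening by $(\bA\bG^{-1}\bA^\top)^{-1/2}$. The definition in~\cite[Eqs.~(7)--(9)]{pan} instead averages the likelihood over $\bG$. We treat that version in Section~\ref{sec:disc}.

\section{Main Results}\label{sec:main}
Throughout, $M\to\infty$ with $T\ge M$ and $T/M\to\beta\in[1,\infty)$. A sequence of sensing matrices has \emph{compression rate} $\alpha\in(0,1]$ if $N/M\to\alpha$. Logarithms are natural.

\subsection{Group Hadamard Matrices}
\begin{definition}[Error exponent]
The error exponent of a sequence of sensing matrices and detectors is $\liminf-\frac1M\log P(\err)$. For the matrices~\eqref{eq:had} with $\phi_{\mathrm{ML}}$ or $\phi_{\mathrm{mRDD}}$, it is denoted by $E_{\mathrm{a,ML}}$ or $E_{\mathrm{a,mRDD}}$, respectively.
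\end{definition}

\begin{theorem}[Pan, Li, Tan, and Eldar]\label{thm:had}
Let $\beta\ge1$. Along every sequence of column-normalized group Hadamard matrices with compression rate $\alpha\in(0,1]$,
\begin{align}
E_{\mathrm{a,ML}}&=\frac{\beta-1+\alpha}{2}\log\Big(1+\frac{\alpha\,\SNR}{2}\Big),\label{eq:ml}\\
E_{\mathrm{a,mRDD}}&=\frac{\beta-1}{2}\log\Big(1+\frac{\alpha\,\SNR}{2}\Big).\label{eq:rdd}
\end{align}
Both exponents are limits, and they are unchanged if $P(\err)$ is replaced by $P(\err\mid k)$ for any $k$.
\end{theorem}

\subsection{Arbitrary Sensing Matrices}
\begin{definition}[Optimal error exponent]\label{def:opt}
$E_{\mathrm a}^*$ is the supremum of the error exponents of all sequences of sensing matrices and detectors, one for each $M$, with compression rate $\alpha$.
\end{definition}

\begin{theorem}\label{thm:opt}
Let $\beta\ge1$ and $0<\alpha\le1$. For detectors that may use the signals,
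\[
E_{\mathrm a}^*=\frac{\beta-1+\alpha}{2}\log\Big(1+\frac{\alpha\,\SNR}{2}\Big).
\]
\end{theorem}

Theorems~2 and~3 of~\cite{pan} assert, for integer $1/\alpha$, that \eqref{eq:ml} and \eqref{eq:rdd} hold and are lower bounds on $E_{\mathrm a}^*$. They therefore follow from Theorem~\ref{thm:had} and the achievability half of Theorem~\ref{thm:opt}.

\section{Examples and Discussions}\label{sec:disc}
For the matrices~\eqref{eq:had}, the ratio $(M-1)/N$ is an odd integer. Conversely, every odd integer divides $2^m-1$ for infinitely many $m$. Hence group Hadamard sequences of rate $\alpha$ exist exactly when $1/\alpha$ is an odd integer, and they cover only some values of $M$. At $\alpha=1/2$, for example, there are none. This is why we prove the lower bound on $E_{\mathrm a}^*$ with other matrices.

Call a detector \emph{blind} if it is a function of $\bu$ alone. The best blind detector maximizes the averaged likelihood $\bbE_{\bS}\,p(\bu\mid\bS,k)$.

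\begin{proposition}\label{prop:blind}
For a column-normalized group Hadamard matrix, maximizing the averaged likelihood is the same rule as $\phi_{\mathrm{mRDD}}$. For $\beta\ge1$ and $0<\alpha\le1$, restricting Definition~\ref{def:opt} to blind detectors gives the value $\frac{\beta-1}{2}\log(1+\alpha\,\SNR/2)$.
\end{proposition}

Thus \cite[Thm.~2]{pan} is false for the averaged likelihood and must be read, as in its proof, with $\bG$ known. In contrast, \cite[Thm.~3]{pan} holds under either reading. The proposition also shows that the gap between \eqref{eq:ml} and \eqref{eq:rdd} is exactly the value of knowing $\bG$ when deciding.

Our last example has no compression. Let $E^*$ be the exponent of ML detection from $(\by,\bS)$, and let $E_{\mathrm{MF}}$ be that of the matched filter rule $\argmax_k\bs_k^\top\by$.

\begin{proposition}\label{prop:mf}
For $\beta\ge1$,
\[
E^*=\frac\beta2\log\Big(1+\frac{\SNR}{2}\Big)
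\qquad\text{and}\qquad
E_{\mathrm{MF}}=\frac\beta2\log\Big(1+\frac{\SNR}{2+\SNR}\Big).
\]
\end{proposition}

This confirms the value of $E^*$ in~\cite[Thm.~1]{pan}, but shows that the equality $E_{\mathrm{MF}}=E^*$ stated there fails. The two propositions are proved in Appendices~\ref{app:blind} and~\ref{app:mf}.

\section{Proof of Main Results}\label{sec:proof}
We compute the error probability for two hypotheses exactly, estimate it, and then apply the union bound.

\subsection{Preliminaries}
Let $Q$ be the standard Gaussian tail function. For $\gamma\ge0$, put
\[
F_n(\gamma)=\bbE\,Q\big(\sqrt\gamma\,\|\bw\|\big),\qquad \bw\sim\calN(\mathbf 0,\bI_n).
\]
Let $\bP$ be the orthogonal projection of $\bbR^M$ onto the row space of $\bA$, and let $\be_1,\ldots,\be_M$ be the standard basis. For $i\ne j$, put
\[
\gamma_{ij}=\frac{\SNR}{4}\,\|\bP(\be_i-\be_j)\|^2 .
\]

\begin{lemma}\label{lem:pair}
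If $\bA$ has rank $r$, the ML test between hypotheses $i$ and $j$ based on $(\bu,\bS)$, with ties broken by a fair coin, has error probability $F_{T-M+r}(\gamma_{ij})$ under either hypothesis.
\end{lemma}

\begin{proof}
Put $\bx=\be_i-\be_j$ and fix $\bS$ of full rank. Let $\bm\Pi$ be the orthogonal projection onto the column space $V=\col(\bH)\subseteq\col(\bS)$. Observing $\bu=\bH^\top\by$ is equivalent to observing $\bm\Pi\by=\bm\Pi\bs_k+\bm\Pi\bz$, whose noise is white in $V$. So the test errs with probability $Q(\|\bm\Pi\bS\bx\|/(2\sigma))$.

By~\eqref{eq:HS}, the orthogonal complement of $V$ inside $\col(\bS)$ is
\[
W=\bS(\ker\bA)=\col\big(\bS(\bI-\bP)\big),
\]
which has dimension $M-r$. Therefore
\[
\|\bm\Pi\bS\bx\|=\dist(\bS\bx,W)=\dist(\bS\bP\bx,W).
\]
Now let $\bS$ be random. Its rows are independent isotropic Gaussian vectors, so $\bS\bP$ and $\bS(\bI-\bP)$ are independent. Thus $\bS\bP\bx\sim\calN(\mathbf 0,\calE^2\|\bP\bx\|^2\bI_T)$ is independent of $W$. Its distance from $W$ is the length of its projection onto $W^\perp$, and so is distributed as $\calE\|\bP\bx\|\,\|\bw\|$ with $\bw\sim\calN(\mathbf 0,\bI_{T-M+r})$.
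\end{proof}

\begin{lemma}\label{lem:F}
For all $n\ge0$ and $\gamma\ge0$, we have $e^{-\sqrt n}\le 2(1+\gamma)^{n/2}F_n(\gamma)\le1$.
\end{lemma}

\begin{proof}
Let $g\sim\calN(0,1)$ be independent of $\bw$. Then
\[
Q(t)=\frac1{\sqrt{2\pi}}\int_0^\infty e^{-(t+s)^2/2}\,\mathrm ds=\tfrac12\,e^{-t^2/2}\,\bbE\,e^{-t|g|}.
\]
Take $t=\sqrt\gamma\,\|\bw\|$. Multiplying the density of $\bw$ by $e^{-\gamma\|\bw\|^2/2}$ gives $(1+\gamma)^{-n/2}$ times the density of $\bw/\sqrt{1+\gamma}$. Hence
\[
2(1+\gamma)^{n/2}F_n(\gamma)=\bbE\exp\Big(-\sqrt{\tfrac{\gamma}{1+\gamma}}\;|g|\,\|\bw\|\Big).
\]
The right side is at most $1$. By Jensen's inequality it is at least $\exp(-\bbE|g|\,\bbE\|\bw\|)\ge e^{-\sqrt n}$.
\end{proof}

\begin{lemma}\label{lem:had}
For the matrix~\eqref{eq:had}, $\bP=\frac NM\bA^\top\bA$, and $|\ba_i^\top\ba_j|\le\sqrt M/N$ whenever $i\ne j$.
\end{lemma}

\begin{proof}
Distinct characters $t\mapsto\psi(ht)$ are orthogonal, so $\bA\bA^\top=\frac MN\bI$. This gives the formula for $\bP$. Next, $\ba_i^\top\ba_j=c(i-j)$, where $c(t)=\frac1N\sum_{h\in\Gamma}\psi(ht)$. For $t\ne0$, the function $c$ is constant on the $N$ points of the coset $t\Gamma$, so
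\[
N\,c(t)^2\le\sum_{s\in\bbF_M}c(s)^2=\|\bA^\top\ba_0\|^2=\frac MN.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:had}}
\begin{proof}
By Lemma~\ref{lem:had}, uniformly over $i\ne j$,
\begin{equation}\label{eq:gamma}
\gamma_{ij}=\frac{N\,\SNR}{2M}\,(1-\ba_i^\top\ba_j)\longrightarrow\frac{\alpha\,\SNR}{2}.
\end{equation}
In particular, for large $M$ the columns of $\bA$ are distinct and ties have probability zero. Each detector maximizes a score. If $q_{ij}$ is the probability under hypothesis $i$ that $j$ scores higher than $i$, then
\begin{equation}\label{eq:union}
\max_{j\ne i}q_{ij}\le P(\err\mid i)\le M\max_{j\ne i}q_{ij}.
\end{equation}

For the ML detector, Lemma~\ref{lem:pair} gives $q_{ij}=F_{T-M+N}(\gamma_{ij})$.

The modified RDD compares $i$ with $j$ by the sign of $(\ba_i-\ba_j)^\top\bu$. With $\bx=\be_i-\be_j$, this number is itself the approximate sufficient statistic of the one-row sensing matrix
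\[
\bB=(\ba_i-\ba_j)^\top\bA=\tfrac MN(\bP\bx)^\top .
\]
Given $\bS$, it is Gaussian with means $\pm(1-\ba_i^\top\ba_j)$ under $i$ and $j$ and with a common variance. So the sign test is the ML test for $\bB$. The row space of $\bB$ is the line through $\bP\bx$, and the projection of $\bx$ onto this line is again $\bP\bx$. Lemma~\ref{lem:pair} applied to $\bB$ gives $q_{ij}=F_{T-M+1}(\gamma_{ij})$.

Let $n=T-M+N$ for the first detector and $n=T-M+1$ for the second. Since $n\le T=O(M)$, Lemma~\ref{lem:F} with \eqref{eq:gamma} and~\eqref{eq:union} yields
\[
-\log P(\err\mid i)=\frac n2\log\Big(1+\frac{\alpha\,\SNR}{2}\Big)+o(M)
\]
uniformly in $i$. The same estimate follows for $P(\err)$. Dividing by $M$ proves \eqref{eq:ml} and~\eqref{eq:rdd}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:opt}}
\begin{proof}[Proof of achievability]
Fix $0<\epsilon<\alpha$, let $N=\lceil\alpha M\rceil$, and let $\bP$ project onto a uniformly random $N$-dimensional subspace of $\bbR^M$. By rotation invariance, $\frac12\|\bP(\be_i-\be_j)\|^2$ is distributed as
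\[
\frac{(g_1^2+\cdots+g_N^2)/M}{(g_1^2+\cdots+g_M^2)/M}
\]
with i.i.d.\ standard Gaussians $g_l$. By Chernoff's bound, the numerator and denominator are within any fixed distance of $\alpha$ and $1$, except with probability exponentially small in $M$. There are fewer than $M^2$ pairs, so for every large $M$ some subspace has $\gamma_{ij}\ge(\alpha-\epsilon)\SNR/2$ for all $i\ne j$. Take a basis of it as the rows of $\bA$. By~\eqref{eq:union} and Lemmas~\ref{lem:pair} and~\ref{lem:F}, the ML detector has
\[
P(\err)\le M\Big(1+\frac{(\alpha-\epsilon)\SNR}{2}\Big)^{-(T-M+N)/2}.
\]
Let $M\to\infty$ and then $\epsilon\to0$.
\end{proof}

\begin{proof}[Proof of the converse]
Let $\bA\in\bbR^{N\times M}$ be arbitrary, of rank $r\le N$. With $\mathbf 1$ the all-ones vector,
\[
\sum_{i<j}\|\bP(\be_i-\be_j)\|^2=M\tr\bP-\|\bP\mathbf 1\|^2\le MN .
\]
So some pair has $\gamma_{ij}\le N\,\SNR/(2(M-1))$. Any detector defines a test between $i$ and $j$, by counting every output other than $i$ as $j$. That test is no better than the ML test, so $P(\err\mid i)+P(\err\mid j)\ge2F_{T-M+r}(\gamma_{ij})$ by Lemma~\ref{lem:pair}. Lemma~\ref{lem:F} now gives
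\[
P(\err)\ge\frac{e^{-\sqrt T}}{M}\Big(1+\frac{N\,\SNR}{2(M-1)}\Big)^{-(T-M+N)/2}.
\]
Taking logarithms, dividing by $M$, and letting $M\to\infty$ completes the proof.
\end{proof}

\section{Conclusion}\label{sec:conc}
For Gaussian signals with $T\ge M$, the pairwise error probability depends on the sensing matrix only through its rank and the length of one projected vector. This fact yields both exponents of~\cite{pan}. It also shows that group Hadamard matrices have the optimal exponent at the rates where they exist, whether or not the detector uses the signals. We have not treated sensing matrices chosen after seeing the signals, or the regime $M>T$ raised in~\cite{pan}, in which the biorthogonal signals do not exist.

\appendices

\section{Proof of Proposition~\ref{prop:blind}}\label{app:blind}
We may assume $\bA\ne\mathbf 0$. Replacing the rows of $\bA$ by an orthonormal basis of their span replaces $\bu$ by an equivalent statistic, through a linear map that does not involve $\bS$. For~\eqref{eq:had}, a rescaling suffices. So assume $\bA\bA^\top=\bI_r$, whence $\bP=\bA^\top\bA$.

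The averaged likelihood is $f(\bu-\ba_k)$, where $f$ is the mean over $\bS$ of the $\calN(\mathbf 0,\bm\Sigma)$ density and $\bm\Sigma=\sigma^2\bA\bG^{-1}\bA^\top$. The function $f$ is finite, because $\bm\Sigma\succeq(\sigma^2/\tr\bG)\bI$ and $\tr\bG$ has all moments. Like each density in the average, it decreases strictly along every ray from the origin.

For an orthogonal $r\times r$ matrix $\bO$, the matrix $\bU=\bA^\top\bO\bA+\bI-\bP$ is orthogonal and satisfies $\bA\bU=\bO\bA$. Thus
\[
\bO\bm\Sigma\bO^\top=\sigma^2\bA(\bU\bG\bU^\top)^{-1}\bA^\top .
\]
This has the same law as $\bm\Sigma$, since $\bS\bU^\top$ has the same law as $\bS$. So $f$ is a strictly decreasing function of the norm, and the best blind detector picks the column nearest to $\bu$. When the columns have equal norms, this rule is $\phi_{\mathrm{mRDD}}$.

Likewise, the best blind test between $i$ and $j$ compares $(\ba_i-\ba_j)^\top\bu$ with the midpoint of its two means. This is the ML test for the one-row matrix $\bB=(\bP(\be_i-\be_j))^\top$. As in the proof of Theorem~\ref{thm:had}, its error probability is $F_{T-M+1}(\gamma_{ij})$. (If $\bB=\mathbf 0$, both quantities equal $1/2$.) Both halves of the proof of Theorem~\ref{thm:opt} now apply to blind detectors, with $T-M+1$ in place of $T-M+N$ and $T-M+r$. \hfill$\square$

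\section{Proof of Proposition~\ref{prop:mf}}\label{app:mf}
For $\bA=\bI_M$ and known $\bS$, the statistic $\bu$ is equivalent to $\bS^\top\by$, which is sufficient. Lemma~\ref{lem:pair} gives $q_{ij}=F_T(\SNR/2)$ for ML detection.

For the matched filter, $q_{ij}$ is the probability that $\by^\top(\bs_i-\bs_j)<0$ when $\by=\bs_i+\bz$. Put $\lambda=\calE^2/(\calE^2+\sigma^2)$. Given $\by$, the vector $\bs_i-\bs_j$ has the law $\calN(\lambda\by,(\calE^2+\lambda\sigma^2)\bI_T)$. Since $\by\sim\calN(\mathbf 0,(\calE^2+\sigma^2)\bI_T)$,
\[
q_{ij}=\bbE\,Q\Big(\frac{\lambda\|\by\|}{\sqrt{\calE^2+\lambda\sigma^2}}\Big)
=F_T\Big(\frac{\lambda^2(\calE^2+\sigma^2)}{\calE^2+\lambda\sigma^2}\Big)
=F_T\Big(\frac{\SNR}{2+\SNR}\Big).
\]
Both exponents follow from~\eqref{eq:union} and Lemma~\ref{lem:F}. \hfill$\square$

The discrepancy with~\cite[App.~A]{pan} arises where that proof compares two coordinates of $\bS^\top\by$ after whitening. Whitening need not preserve their order.

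\end{document}
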